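# HOW MUCH MACHINERY DOES POLICY-GRADIENT NON-IDENTIFICATION NEED? SHORT PROOFS WITH EXPLICIT CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy-gradient update computed from finitely many trajectories can point downhill. Anonymous (2027) proves that no finitely generated menu of one-rollout descriptors determines the probability of this event. That paper also shows that, at fixed Chernoff information and log-likelihood-ratio radius $B$, the largest and smallest compatible probabilities differ by a factor of order $\min\{\sqrt n,e^{B/4}\}$. We give shorter, elementary proofs of both statements at full strength. Non-identification follows from one density bound and Carathéodory's theorem, and the argument also covers odd batch sizes. The sharp law follows from two applications of Cauchy–Schwarz and one explicit family of examples. Its proof gives explicit constants and needs no Fourier analysis, no Kolmogorov–Rogozin inequality and no approximation of measures. As a supplement, we obtain the separation of sequential risk exponents at every horizon without computer assistance.

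## 1 INTRODUCTION

In reinforcement learning, a policy-gradient (PG) method improves a policy by averaging $n$ noisy estimates of the gradient of its expected return (Williams, 1992). The average may point against the true gradient. Anonymous (2027), hereafter *the source paper*, asks whether the usual summaries of a single rollout determine how often this happens.

Its main result is negative and has two parts. Theorem 1 there shows that exactly matched summaries allow arbitrarily different risks. Theorem 2 finds the sharp size of the ambiguity under likelihood constraints. We ask: *how little is needed to prove these two theorems?*

After a change of measure, both concern the quantity $\mathbb E e^{-|S_n|/2}$ for a symmetric random walk $S_n$. It is small if the step law is spread evenly over many components. It is not small if one component carries a fixed share of the mass, because draws from that component can cancel. Finitely many integrals cannot separate these two situations.

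For the sharp law, the key is to keep the kernel $e^{-|x|/2}$ intact and work with its normalized primitive $u(x)=\operatorname{sgn}(x)(1-e^{-|x|/2})$. Cauchy–Schwarz bounds the risk in terms of the second moment of $u$ at a single step. The identity
$$u(x)^2=2e^{-|x|/2}\bigl(\cosh(x/2)-1\bigr)\tag{1}$$
then turns the two likelihood constraints directly into the factor $e^{B/4}$.

**Contributions.** (i) We prove finite-menu non-identification with a one-parameter construction, in which one pair serves all batch sizes $2\le n\le N$. (ii) We prove the sharp law from first principles, with explicit constants. (iii) We give a short construction for the all-horizon exponent separation in the source paper's sequential theorem.

## 2 Related work and the unresolved gap

**Identification of directional risk.** The source paper is the closest work, and its proofs are the only earlier ones we know. From it we take the formulation, the tilted representation and both Markov decision processes (MDPs). Two proof ideas are also due to it: sparsifying a uniform mixture by Carathéodory's theorem, and comparing a rare-spike law with a two-point law. We use none of its lemmas as a black box.

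**Anti-concentration.** The source paper applies the Kolmogorov–Rogozin inequality (Rogozin, 1961; Juškevičius, 2024). Our replacement, Lemma 1, adapts Stein's concentration argument, which correlates a sum with a bounded increasing function of that sum (Ho & Chen, 1978; Barbour & Chen, 2014, Section 6). The same Cauchy–Schwarz step bounds the total influence of a monotone Boolean function (O'Donnell, 2014, Chapter 2). What we add is the choice of $u$ in both factors, together with (1).

**Lower bounds and moment matching.** Lemma 2 is the standard collision argument for two independent copies of a random variable. Related lower bounds in terms of the Bhattacharyya parameter appear in coding theory (Richardson & Urbanke, 2008, Chapter 4). Sparse representing measures are classical in moment problems (see Bertsimas & Popescu, 2005), and the alternating binomial weights in Section 3.3 are a standard moment-matching device.

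The gap addressed here is one of proof economy: the existing arguments use more machinery than the statements require.

## 3 Methodology and Theory

We state the results here and prove them in Appendices A–D. The only nontrivial result quoted for the two main theorems is Carathéodory's: *a point in the convex hull of a subset of $\mathbb R^d$ is a convex combination of at most $d+1$ points of that subset.*

### 3.1 Problem formulation and the identification question

Call a law $R$ on $\mathbb R$ *admissible* if it is symmetric, absolutely continuous and compactly supported. Put
$$m=\mathbb E_R\cosh(L/2),\qquad dP_s(\ell)=m^{-1}e^{s\ell/2}\,dR(\ell),\qquad s\in\{-1,+1\}.$$
Then $P_+$ and $P_-$ are probability laws with log-likelihood ratio (LR) $L$, and $R$ is their Bhattacharyya-tilted law.

The associated horizon-two MDP has hidden sign $s$ and is defined as follows. Choose $D$ with $|L|\le D$. The agent draws $A\sim\mathrm{Bernoulli}(p)$, where $p=1/(1+e^{-\eta})$. The environment independently draws $L\sim P_s$ and pays $(2A-1)L/D$. Write $J_s(\eta)$ for the expected reward. The REINFORCE sample $\widehat g(\eta)$ is the reward multiplied by the score $A-p$.

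The *strict risk* $\mathcal R_n^{\rm str}(R)$ is the probability that the mean of $n$ independent samples has strictly negative product with $\nabla J_s$. As in the source paper, it is evaluated at the reference policy $\eta=0$.

**Definition 1 (Finitely generated menu).** A finite menu of descriptors is *jointly finitely generated* if all its entries are functions of $\mathbb E_Rh_1(|L|),\dots,\mathbb E_Rh_d(|L|)$ for one finite list of continuous functions $h_i$.

**Theorem 1 (Finite menus do not identify strict risk).** *Fix $N\ge2$, $K>1$, a jointly finitely generated menu and finitely many Rényi orders. There are admissible laws $R_A,R_B$ whose horizon-two MDPs have rewards in $[-1,1]$, have atom-free gradient samples, and agree exactly on*

- *the menu, the Chernoff information, the Hellinger distance and the prescribed Rényi quantities;*
- *the policy score law and Fisher information;*
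- *the functions $J_s(\eta)$, $\nabla J_s(\eta)$ and $\mathbb E\widehat g(\eta)^2$, for both signs and all $\eta$.*

*Nevertheless,*
$$\frac{\mathcal R_n^{\rm str}(R_B)}{\mathcal R_n^{\rm str}(R_A)}>K\qquad\text{for every }2\le n\le N.$$

Theorem 1 of the source paper is the case of a single even $n$. The restriction $n\ge2$ is necessary, because $\mathcal R_1^{\rm str}=(1-\mathrm{TV}(P_+,P_-))/2$ is itself a finitely generated descriptor. The proof is in Appendix B.

### 3.2 Sharp ambiguity under fixed likelihood information

Fix $C_0>0$, and set $m=e^{C_0}$ and $a=2\operatorname{arcosh}m$. Let $\mathcal A(C_0,B)$ consist of the admissible laws on $[-B,B]$ with $\mathbb E_R\cosh(L/2)=m$, that is, with Chernoff information $C_0$. Define
$$\Gamma_n^{\rm str}(C_0,B)=\frac{\sup_{R\in\mathcal A(C_0,B)}\mathcal R_n^{\rm str}(R)}{\inf_{R\in\mathcal A(C_0,B)}\mathcal R_n^{\rm str}(R)}.$$

**Theorem 2 (Sharp law with explicit constants).** *For all $C_0>0$, $B>a$ and $n\ge1$,*
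$$\frac1\kappa\le\frac{\Gamma_n^{\rm str}(C_0,B)}{\min\{\sqrt n,e^{B/4}\}}\le\kappa,\qquad \kappa=\frac{120\,m^2}{\sqrt{m-1}}.$$

Since $\kappa$ is continuous in $C_0$, the constants are uniform on compact subsets of $(0,\infty)$. This gives Theorem 2 of the source paper in full. The proof is in Appendix C.

### 3.3 Sequential REINFORCE persistence

The source paper also studies a sequential MDP. For $T=H-1$ stages, draw independent actions $A_t\sim\mathrm{Bernoulli}(p)$ and independent noises $W_t$, and set
$$X_0=0,\qquad X_t=X_{t-1}+\frac{(2A_t-1)W_t}{T},\qquad \widehat g_H=X_T\sum_{t=1}^T(A_t-p).$$
The reward is $X_T$. We keep that paper's noise support but change the weights. Let $W=(5\varepsilon+\xi)/9$, where $\varepsilon\in\{\pm1\}$ equals $s$ with probability $4/5$. Independently, $\xi$ takes the values $-4,-2,0,2,4$ with probabilities
$$\tfrac1{16}(1,4,6,4,1)-\tfrac{\delta}{16}(1,-4,6,-4,1),\qquad |\delta|\le\tfrac12 .$$

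**Proposition 1 (Separation at every horizon and policy).** *For every $H\ge2$, $\eta\in\mathbb R$ and sign $s$, the following do not depend on $\delta$: the first three moments of the reward and of $\widehat g_H$, the score law, and the pointwise formula and entire law of the trajectory LR. The strict-risk exponent $I_\delta=-\lim_n n^{-1}\log\mathcal R^{\rm str}_n$ at the policy $\eta$ exists and is strictly increasing in $\delta$.*

This gives the all-horizon separation in Theorem 3 of the source paper, with more quantities matched and at every policy. It does not reprove that theorem's neighborhood statement or its large-$H$ expansion, which concern the weights chosen there. The proof is in Appendix D.

## 4 Comparison of the proofs

| Step | Source paper | Here |
|---|---|---|
| Theorem 1, construction | Number, spacing and width of cells tuned together | One integer parameter |
| Theorem 1, small risk | Separate lattice-collision and gap estimates | One density bound |
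| Theorem 1, large risk | Extra mixture, binomial count and convexity, for even $n$ | One event, for all $n\ge2$ |
| Theorem 2, upper bounds | Tail estimate, Kolmogorov–Rogozin, sum over intervals and a binomial estimate | Lemma 1 |
| Theorem 2, lower bounds | Fourier representation and characteristic-function estimates | Lemma 2 |
| Theorem 2, removing atoms | Weak-density lemma with correcting anchor laws | Examples are atom-free by construction |
| Sequential separation | Machine-checked polynomial and Taylor bounds | One moment-generating-function identity |

Table 1: **What each step requires.** Both treatments use the tilted identity and Carathéodory's theorem, and both reduce to even $n$ for the lower bounds in Theorem 2.

## 5 Conclusion and scope

Finite-menu non-identification and its sharp quantitative form both have short elementary proofs. For Theorem 1 we keep the source paper's sparsification idea and remove most of the estimates around it. For Theorem 2 we replace the analytic tools altogether. We have not optimized the constants, and we do not revisit that paper's saturation corollary, de-specialization theorem, certificates or experiments.

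## REPRODUCIBILITY STATEMENT

All proofs appear below and can be checked by hand.

## AI USE STATEMENT

The text and proofs of this paper were produced by an AI system. They have not been formally verified.

## A THE TILTED-RISK IDENTITY

Let $R$ be admissible. By symmetry, the Rényi affinities are
$$\int dP_+^\alpha\,dP_-^{1-\alpha}=m^{-1}\,\mathbb E_R\cosh\bigl((\alpha-\tfrac12)L\bigr).\tag{2}$$
The minimum is at $\alpha=1/2$. Hence the Hellinger affinity is $1/m$ and the Chernoff information is $\log m$. Put
$$\mu=m^{-1}\mathbb E_R[L\sinh(L/2)]>0,\qquad \mu_2=m^{-1}\mathbb E_R[L^2\cosh(L/2)].$$
Under $P_s$, the variable $L$ has mean $s\mu$ and second moment $\mu_2$. In particular, $\mu$ is the Kullback–Leibler divergence. Since $\widehat g(\eta)=|A-p|\,L/D$,
$$J_s(\eta)=\frac{(2p-1)s\mu}{D},\qquad \nabla J_s(\eta)=\frac{2p(1-p)s\mu}{D},\qquad \mathbb E\widehat g(\eta)^2=\frac{p(1-p)\mu_2}{D^2}.\tag{3}$$

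At $\eta=0$ we have $\widehat g=L/(2D)$. A batch therefore points the wrong way exactly when $sS_n<0$, where $S_n=L_1+\dots+L_n$. Under $R^{\otimes n}$ this sum is symmetric and atom-free, so
$$\mathcal R_n^{\rm str}(R)=m^{-n}\,\mathbb E_R\bigl[e^{sS_n/2}\mathbf 1\{sS_n<0\}\bigr]=\tfrac12m^{-n}F_n(R),\qquad F_n(R):=\mathbb E_Re^{-|S_n|/2}.\tag{4}$$
For laws with the same $m$, ratios of risks are thus ratios of $F_n$. In Appendices B and C, the $L_r$ are always drawn from the tilted law.

## B PROOF OF THE FINITE-MENU THEOREM

Enlarge the generating list $h_1,\dots,h_d$ to include $\cosh(\ell/2)$, $\ell\sinh(\ell/2)$, $\ell^2\cosh(\ell/2)$, and $\cosh((\alpha-\frac12)\ell)$ for each prescribed real order $\alpha$. We use the same policy and the same $D$ at both endpoints. By (2) and (3), all the required quantities agree once the vectors
$$v(R)=\bigl(\mathbb E_Rh_i(|L|)\bigr)_{i\le d}\in\mathbb R^d$$
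agree.

Let $Z$ be uniform on $\{\pm1,\pm2\}$, and let $V$ be independent and uniform on $[-\frac12,\frac12)$. Write $Q_j$ for the law of $jZ+V$. Fix an integer $M>4K(6d+6)^N$. Every mixture of $Q_1,\dots,Q_M$ is admissible, and $D=2M+1$ serves for all of them.

**Endpoint A.** Let $R_A=M^{-1}\sum_{j=1}^MQ_j$. Given $Z$, this law is uniform on $M$ disjoint unit intervals. Its density is therefore at most $1/M$, and convolution preserves this bound. Hence
$$F_n(R_A)\le\frac1M\int_{\mathbb R}e^{-|x|/2}\,dx=\frac4M .$$

**Endpoint B.** By Carathéodory's theorem, some mixture $R_B$ of at most $d+1$ of the $Q_j$ has $v(R_B)=v(R_A)$. One of its components has weight at least $1/(d+1)$.

For $n\ge2$, fix $z_1,\dots,z_n\in\{\pm1,\pm2\}$ with sum zero, using pairs $(1,-1)$ and, if $n$ is odd, one triple $(1,1,-2)$. With probability at least $(4d+4)^{-n}$, all $n$ draws come from that component and have $Z_r=z_r$. On this event $|S_n|\le n/2$. Since $4e^{1/4}<6$,
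$$F_n(R_B)\ge(4d+4)^{-n}e^{-n/4}\ge(6d+6)^{-n}.$$

By (4), the risk ratio is at least $M/\bigl(4(6d+6)^n\bigr)>K$ for every $2\le n\le N$. ∎

*Remark.* One can also match the supports, and hence the LR radius and the Rényi divergence of order $\infty$. Replace $R_B$ by $(R_A+R_B)/2$ and start with $M$ larger by a factor $2^N$.

## C PROOF OF THE SHARP LAW

Write $k(x)=e^{-|x|/2}$ and $u(x)=\frac12\int_0^xk(t)\,dt$. The function $u$ is odd and increasing, and $|u|\le1$. Expanding $(1-e^{-|x|/2})^2$ gives (1).

### C.1 Two applications of Cauchy–Schwarz

**Lemma 1.** *If $R$ is symmetric, supported in $[-b,b]$, and has $\mathbb E_R\cosh(L/2)=m>1$, then*
$$F_n(R)\le\frac{e^{b/4}}{\sqrt{2(m-1)(n+1)}}.$$

*Proof.* Let $w=\mathbb E\,u(L)^2$. By (1), $w\ge2e^{-b/2}(m-1)$. Since $k(x+t)\ge k(x)k(t)$, for $\ell\ge0$ we have
$$u(x+\ell)-u(x-\ell)=\tfrac12\int_{-\ell}^{\ell}k(x+t)\,dt\ge2k(x)u(\ell).$$
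By the symmetry of $L$, it follows that for every $x$,
$$\mathbb E\bigl[u(x+L)u(L)\bigr]=\tfrac12\,\mathbb E\bigl[\bigl(u(x+|L|)-u(x-|L|)\bigr)u(|L|)\bigr]\ge w\,k(x).$$
Apply this to each of $L_1,\dots,L_{n+1}$, with $x$ the sum of the other $n$ variables, and add:
$$(n+1)\,w\,F_n(R)\le\mathbb E\Bigl[u(S_{n+1})\sum_{r=1}^{n+1}u(L_r)\Bigr]\le\sqrt{(n+1)w}.$$
The last step is Cauchy–Schwarz, using that $|u|\le1$ and that the $u(L_r)$ are independent and centered. Thus $F_n(R)\le((n+1)w)^{-1/2}$. ∎

**Lemma 2.** *If $n$ is even and $Y_1,\dots,Y_n$ are i.i.d. and symmetric with variance at most $v$, where $v>0$, then*
$$\mathbb P\bigl(|Y_1+\dots+Y_n|<1\bigr)\ge\frac1{4+8\sqrt{nv}}.$$

*Proof.* The sum has the law of $U-U'$, where $U$ and $U'$ are independent sums of $n/2$ terms. By Chebyshev's inequality, $|U|<\sqrt{nv}$ with probability at least $1/2$. Cover this range by $r\le1+2\sqrt{nv}$ disjoint half-open unit intervals, and let $p_i$ be the probability that $U$ lies in the $i$th. By Cauchy–Schwarz, $U$ and $U'$ fall in the same interval with probability $\sum_ip_i^2\ge1/(4r)$. ∎

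### C.2 Bounds for every law in the class

Set
$$c_1=\frac1{60\,m^{3/2}},\qquad c_2=2\sqrt{\frac m{m-1}},\qquad \rho=\min\Bigl\{1,\frac{e^{B/4}}{\sqrt n}\Bigr\}.$$
We claim that every $R\in\mathcal A(C_0,B)$ satisfies
$$\frac{c_1}{\sqrt n}\le F_n(R)\le c_2\,\rho.\tag{5}$$
The upper bound follows from Lemma 1 and $F_n\le1$.

For the lower bound, note that $k(y)\le e^{\pm y/2}$ for both signs, and $\mathbb Ee^{\pm L/2}=m$. Hence $\mathbb E\,k(x+L)\le m\,k(x)$, and so $F_{n+1}\le mF_n$. Let $n'$ be the even member of $\{n,n+1\}$. Then $n'\le2n$ and
$$F_n(R)\ge\frac{F_{n'}(R)}m\ge\frac{\mathbb P(|S_{n'}|\le1)}{m\sqrt e}.\tag{6}$$
Since $\cosh(x/2)\ge x^2/8$, we have $\mathbb EL^2\le8m$. By Lemma 2, the probability in (6) is at least
$$\frac1{4+32\sqrt{mn}}\ge\frac1{36\sqrt{mn}}.$$
As $36\sqrt e<60$, this proves (5).

### C.3 One family attains both bounds

Fix $b\in[a,B)$. Let $V$ be uniform on $[-\tau,\tau]$, with $\tau>0$ so small that
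$$\tau\le\frac1{2n},\qquad b+\tau\le B,\qquad \gamma:=\mathbb E\cosh(V/2)<m.$$
Put $q=(m/\gamma-1)/(\cosh(b/2)-1)$. Using $\gamma\ge1$, $m=\cosh(a/2)$ and (1),
$$0<q\le\frac{\cosh(a/2)-1}{\cosh(b/2)-1}=e^{(a-b)/2}\,\frac{u(a)^2}{u(b)^2}\le e^{(a-b)/2}\le1.\tag{7}$$
Let $Y$ be independent of $V$, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. The law $R_b$ of $bY+V$ belongs to $\mathcal A(C_0,B)$, because
$$\mathbb E\cosh\bigl((bY+V)/2\bigr)=\bigl(1+q(\cosh(b/2)-1)\bigr)\gamma=m.$$
In both cases below we use $e^{a/2}\le2m$.

**Small risk.** Take $b=a$. The support lies in $[-a-1,a+1]$, so Lemma 1 gives
$$F_n(R_a)\le\frac{e^{1/4}\sqrt{2m}}{\sqrt{2(m-1)n}}\le\frac{c_2}{\sqrt n}.$$

**Large risk.** Take $b=\max\{a,B-1\}$. By (7), $\operatorname{Var}Y=q\le8me^{-B/2}$. If the integer $Y_1+\dots+Y_{n'}$ has absolute value less than $1$, it vanishes, and then $|S_{n'}|\le n'\tau\le1$. Applying Lemma 2 to the $Y_r$ and using (6),
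$$F_n(R_b)\ge\frac1{m\sqrt e\,\bigl(4+32\sqrt{mn}\,e^{-B/4}\bigr)}\ge c_1\rho .$$

Together with (5), these examples give
$$\frac{c_1}{\sqrt n}\le\inf_{\mathcal A(C_0,B)}F_n\le\frac{c_2}{\sqrt n},\qquad c_1\rho\le\sup_{\mathcal A(C_0,B)}F_n\le c_2\rho .$$
Divide and use (4). Since $\rho\sqrt n=\min\{\sqrt n,e^{B/4}\}$ and $c_2/c_1=\kappa$, Theorem 2 follows. ∎

## D PROOF OF THE SEQUENTIAL SEPARATION

We use Cramér's theorem in the following form (Dembo & Zeitouni, 1998, Chapter 2). *If $G,G_1,G_2,\dots$ are i.i.d. with finite support, $\mathbb EG>0$ and $\mathbb P(G<0)>0$, then*
$$-\frac1n\log\mathbb P(G_1+\dots+G_n<0)\longrightarrow-\log\min_\lambda\mathbb Ee^{\lambda G},$$
*and the minimum is attained at some $\lambda<0$.*

Changing $s$ reflects $W$, so we may take $s=+1$. The binomial theorem gives
$$\phi_\delta(z):=\mathbb Ee^{zW}=\Bigl(\tfrac45e^{5z/9}+\tfrac15e^{-5z/9}\Bigr)\Bigl(\cosh^4\tfrac z9-\delta\sinh^4\tfrac z9\Bigr).\tag{8}$$

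**Matching.** The term containing $\delta$ in (8) is $O(z^4)$, so the first three moments of $W$ do not depend on $\delta$. Given the actions, $X_T$ and $\widehat g_H$ are linear in the independent $W_t$. Their first three moments therefore do not depend on $\delta$ either. The score law depends only on the policy.

Since $|\xi|\le4$, we have $\operatorname{sgn}W=\varepsilon$. The trajectory reveals every $W_t$, so its LR is $(\log4)\sum_t\operatorname{sgn}W_t$. Neither this formula nor its law involves $\delta$.

**Separation.** We have $\mathbb EW=1/3$, so $\mathbb E\widehat g_H=2p(1-p)/3>0$. Also $\widehat g_H<0$ when every $A_t=1$ and every $W_t<0$. Thus Cramér's theorem applies.

Put $\Sigma=\sum_t(A_t-p)$. Conditioning on the actions,
$$\Psi_\delta(\lambda):=\mathbb Ee^{\lambda\widehat g_H}=\mathbb E\prod_{t=1}^T\phi_\delta\Bigl(\frac{\lambda(2A_t-1)\Sigma}{T}\Bigr).$$
Each factor is positive. By (8), it is nonincreasing in $\delta$, and strictly decreasing when $\lambda\Sigma\ne0$. Since $\mathbb P(\Sigma\neq0)>0$, the value $\Psi_\delta(\lambda)$ is strictly decreasing in $\delta$ for every $\lambda\ne0$.

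Finally, let $\delta<\delta'$, and let $\lambda_\delta<0$ minimize $\Psi_\delta$. Then
$$e^{-I_{\delta'}}\le\Psi_{\delta'}(\lambda_\delta)<\Psi_\delta(\lambda_\delta)=e^{-I_\delta}.$$
This proves Proposition 1. ∎
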